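# ON HIGH-ORDER APPROXIMATIONS TO SMOOTH CURVES USING A FIXED GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve $y=g(x)$ is observed by recording which vertices of a square grid, of edge width $n^{-1}$, lie above it. When $|g''|$ is bounded away from zero and infinity, linear methods recover $g$ in $L^1$ at rate $n^{-4/3}$, apart from logarithms. We show that if $g$ also has Hölder smoothness $\gamma>2$, then a local polynomial estimator attains the rate $n^{-6\gamma/(4\gamma+1)}$. This holds for every such curve and all large $n$, with no randomization of curve or grid. For $2<\gamma\le 7/2$ a different bandwidth gives $n^{\varepsilon-2\gamma/(\gamma+1)}$ on average over short runs of consecutive $n$, and this exponent is optimal. We do not know whether the first exponent is optimal. However, an exponent above $3/2$, valid uniformly over these curves for all large $n$, would improve the Bambah–Chowla bound for gaps between sums of two squares.

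*Key words and phrases.* Digital image, Farey dissection, lattice points, local polynomial smoothing, $L^1$ metric, minimax rate.

## 1. Introduction.

**1.1. *Curves seen through a grid.*** Color the vertices $(i/n,j/n)$ black or white according as they do or do not lie above the curve $y=g(x)$. One column of vertices locates the curve to within $n^{-1}$. Greater accuracy must come from the few columns in which a vertex is unusually close to the curve, and from interpolating between them.

If the vertices are replaced by about $n^2$ random points, such near misses occur at a predictable frequency. A boundary of smoothness $\gamma$ can then be estimated in $L^1$ at rate $n^{-2\gamma/(\gamma+1)}$; see Korostelev and Tsybakov (1993). On a regular grid the occurrence of near misses is a question of arithmetic. Hall and Raimondo (1997) studied it for randomly placed lines. Hall and Raimondo (1998) proved that a local linear estimator has $L^1$ error $O\{(n^{-1}\log n)^{4/3}\}$ whenever $|g''|$ is bounded away from zero and infinity. For smooth, positively curved convex bodies, the work of Bárány and Larman (1998) on integer convex hulls gives $n^{-4/3}$ without a logarithm.

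We know of no published exponent above $4/3$ for a fixed grid. Hall and Raimondo (1998, Remark 2.8) suggested that polynomials of degree $\gamma-1$ might achieve

$$O(n^{\varepsilon-2\gamma/(\gamma+1)})\quad\text{for each }\varepsilon>0, \tag{1.1}$$

and left the question open.

**1.2. *Summary of results.*** We retain their curvature condition and assume Hölder smoothness $\gamma>2$. Our main result, Theorem 2.3, gives the $L^1$ rate

$$n^{-6\gamma/(4\gamma+1)},$$

uniformly over the class and with no exceptional $n$. The exponent exceeds $4/3$ for every $\gamma>2$. It equals $18/13$ for $\gamma=3$ and $24/17$ for $\gamma=4$, and tends to $3/2$. If colors are misreported independently, with probabilities bounded below $1/2$, only a logarithmic factor is lost.

Theorem 2.4 treats the error averaged over a run of consecutive $n$, with the curve and the origin of the grid held fixed. It establishes (1.1) in that sense for $2<\gamma\le7/2$, a range which includes local quadratic fitting. For $\gamma>7/2$ it gives the exponent $14/9$. Theorem 2.5 shows that $2\gamma/(\gamma+1)$ cannot be exceeded. We do not prove (1.1) for every $n$, and Remark 2.3 describes an obstacle to doing so for large $\gamma$.

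**1.3. *Role of tangents with rational slope.*** Near a point of slope $p/q$, the curve crosses the lattice lines of that slope at a small angle. The two vertices adjacent to a crossing are then very close to the curve, and have opposite colors. For a circle and a tangent parallel to an axis, this is the argument of Bambah and Chowla (1947). We apply it to all rational slopes, and show that it supplies near misses on most short arcs. Dissection by rational slopes is itself a standard tool for counting lattice points; see Huxley (1996) and Deshouillers and Ubis (2018).

When $\gamma=3$ the vertices found in this way are typically within $O(n^{-5/13})$ edge widths of the curve. For comparison, the recent bound in the circle problem by Cen, Gao, Zhang and Zhang (2026) detects lattice points in a complete annulus of radius $n$ only at widths above $n^{-126/335}$, and $126/335<5/13$.

The result for runs of $n$ is a variance calculation, in the spirit of Kendall (1948), but with averaging over integer dilations in place of random shifts. We follow Vaughan and Velani (2006) and Huang (2015) in passing to the dual curve and applying a theorem of Huxley (1994). Their arguments concern a first moment. The additional ingredient needed for a localized second moment is the count of pairs in Lemma 3.2.

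## 2. Local polynomial approximation from a fixed grid.

Theorem 2.1 bounds the error at a point by a bias term and a term measuring how closely the vertices approach the curve. Theorem 2.2 bounds the integral of the latter, and Theorem 2.3 combines the two. We then consider runs of grids, lower bounds and noise.

Let $\mathscr I=[0,1]$, $\gamma\ge2$, $r=\lceil\gamma\rceil-1$ and $0<b<B$. Write $\mathscr G_\gamma=\mathscr G_\gamma(b,B)$ for the class of functions with $\max(2,r)$ derivatives on $\mathscr I$ such that

$$b\le|g''(x)|\le B,\qquad |g^{(r)}(x)-g^{(r)}(y)|\le B|x-y|^{\gamma-r}\qquad(x,y\in\mathscr I).$$

Constants $A_1,A_2,\dots$, and implied constants, depend only on $\gamma,b,B$ and, where it appears, $\varepsilon$.

The vertex $(i/n,j/n)$, for $0\le i\le n$ and $j\in\mathbb Z$, is white if $j/n\le g(i/n)$ and black otherwise. Let $Y_i$ be the ordinate midway between the highest white and lowest black vertices in column $i$. Thus $|Y_i-g(i/n)|\le(2n)^{-1}$. Given a bandwidth $h$, put $W_t=[t-h,t+h]\cap\mathscr I$. Let $P_t$ minimize

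$$\max_{i/n\in W_t}|Y_i-P(i/n)|$$

over polynomials $P$ of degree at most $r$, and define $\bar g_n(t)=P_t(t)$. This is a linear program, and its solution is unique once $W_t$ contains $r+1$ columns. When no polynomial reproduces the colors, it minimizes the largest violation, whereas Hall and Raimondo minimize a weighted number of violations.

Suppose $nw\ge1$ and $[x,x+w]\subseteq\mathscr I$. Let $d_n(x,w)$ be the least $d$ such that the columns in $[x,x+w]$ contain a vertex strictly above the curve and a vertex strictly below it, each at vertical distance at most $d/n$. Then $0<d_n\le1$. Put

$$D_n(w)=\int_0^{1-w}d_n(x,w)\,dx.$$

**THEOREM 2.1.** *Let $g\in\mathscr G_\gamma$, $0<h\le\frac12$ and $w=h/(8r^2)$, with $nw\ge1$. For all $t\in\mathscr I$,*

$$|\bar g_n(t)-g(t)|\le4Bh^\gamma+\frac2{nw}\int_{\{x:\,[x,x+w]\subseteq W_t\}}d_n(x,w)\,dx. \tag{2.1}$$

*Consequently,*

$$\int_{\mathscr I}|\bar g_n-g|\le4Bh^\gamma+32r^2n^{-1}D_n(w). \tag{2.2}$$

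**THEOREM 2.2.** *If $g$ is twice differentiable with $b\le|g''|\le B$, and $2/n\le w\le1$, then*

$$D_n(w)\le A_1\{(n^2w)^{-1/4}+(nw)^{-1}\log(nw)\}. \tag{2.3}$$

Substituting (2.3) into (2.2) gives our main result.

**THEOREM 2.3.** *Let $\gamma\ge2$, $0<h\le\frac12$ and $nh\ge16r^2$. For all $g\in\mathscr G_\gamma$,*

$$\int_{\mathscr I}|\bar g_n-g|\le A_2\big(h^\gamma+n^{-3/2}h^{-1/4}+n^{-2}h^{-1}\log n\big). \tag{2.4}$$

*In particular, if $\gamma>2$ and $h=n^{-6/(4\gamma+1)}$, then*

$$\sup_{g\in\mathscr G_\gamma}\int_{\mathscr I}|\bar g_n-g|=O\big(n^{-6\gamma/(4\gamma+1)}\big). \tag{2.5}$$

REMARK 2.1. *Choice of bandwidth.* The stated $h$ balances the first two terms of (2.4). The third is then $n^{-(8\gamma-4)/(4\gamma+1)}\log n$, which is of smaller order when $\gamma>2$. When $\gamma=2$, taking $h=(n^{-2}\log n)^{1/3}$ gives $n^{-4/3}(\log n)^{2/3}$.

Faster rates are available if a small proportion of the values of $n$ may be set aside.

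**THEOREM 2.4.** *Let $\gamma>2$ and $\varepsilon>0$. Let $1\le L\le N$ be integers, $0<h\le\frac12$ and $Nh\ge16r^2$. For all $g\in\mathscr G_\gamma$,*

$$\frac1L\sum_{n=N}^{N+L-1}\int_{\mathscr I}|\bar g_n-g|\le A_3\Big\{h^\gamma+N^\varepsilon\big(N^{-2}h^{-1}+N^{-4/3}L^{-1/3}+N^{-4/3}h^{1/2}\big)\Big\}. \tag{2.6}$$

*In particular, the left-hand side is $O(N^{\varepsilon-2\gamma/(\gamma+1)})$ if $\gamma\le7/2$, $h=N^{-2/(\gamma+1)}$ and $L\ge N^{(2\gamma-4)/(\gamma+1)}$. It is $O(N^{\varepsilon-14/9})$ if $\gamma\ge7/2$, $h=N^{-4/9}$ and $L\ge N^{2/3}$.*

**THEOREM 2.5.** *Let $\gamma\ge2$. There is $A_4>0$ such that, for all $1\le L\le N$ and all estimators $\hat g_n$ computed from the colors on the grid of edge width $n^{-1}$,*

$$\sup_{g\in\mathscr G_\gamma}\frac1L\sum_{n=N}^{N+L-1}\int_{\mathscr I}|\hat g_n-g|\ge A_4N^{-2\gamma/(\gamma+1)}.$$

REMARK 2.2. *Almost all grids.* Choose the bandwidth for $n$ by taking $N$ to be the largest power of 2 not exceeding $n$. Theorem 2.4 and Markov's inequality show that, for $2<\gamma\le7/2$, each $g\in\mathscr G_\gamma$ and each $\varepsilon>0$, the bound (1.1) holds outside a set of integers of density zero. That set may depend on $g$ and $\varepsilon$.

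REMARK 2.3. *The exponent $3/2$.* Choose $b,B$ so that $\mathscr G_\gamma$ contains $g_c(x)=(c-x^2)^{1/2}$ for $4\le c\le9$. Let $R_n$ be the largest $L^1$ error of some estimator over this class.

Suppose that $X$ is large, $Y\le X$, and $[X,X+Y]$ contains no sum of two squares. Take $n=\lfloor X^{1/2}/2\rfloor$. The curves with $c=X/n^2$ and $c=(X+Y)/n^2$ give identical colors, and differ everywhere by at least $Y/(6n^2)$. Hence $Y\le12n^2R_n$.

Thus $R_n=o(n^{-3/2})$, for any one $\gamma$, would imply that gaps between sums of two squares are $o(X^{1/4})$. As far as we know, the order $X^{1/4}$ of Bambah and Chowla has never been lowered. A uniform version of (1.1), for all $\gamma$ and $n$, would lower it to $X^\varepsilon$.

**THEOREM 2.6.** *Let $\gamma>2$ and $0<\theta\le\frac12$. Suppose that the colors are misreported independently, each with probability at most $\frac12-\theta$. There is an estimator $\hat g_n$, depending on $\gamma,B,\theta$, such that*

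$$E\int_{\mathscr I}|\hat g_n-g|=O\big\{(n^{-6}\log n)^{\gamma/(4\gamma+1)}\big\}$$

*uniformly in $g\in\mathscr G_\gamma$ with $|g|\le B$. Here the implied constant may also depend on $\theta$.*

## 3. Technical arguments.

We write $U\ll V$ for $U=O(V)$, $e(z)=\exp(2\pi\sqrt{-1}\,z)$, and $\|z\|$ for the distance from $z$ to the nearest integer. The value of $\varepsilon$ may change from line to line. By Darboux's theorem $g''$ has constant sign. Changing the sign of $g$, or subtracting an integer multiple of $x$, does not alter $d_n$. When bounding $d_n$ we therefore assume that $g''>0$ and $0\le g'(0)<1$.

**PROOF OF THEOREM 2.1.** Let $T$ be the Taylor polynomial of $g$ at $t$, of degree $r$. Put $\beta=Bh^\gamma$ and $Q=P_t-T$. Since $|g-T|\le\beta$ on $W_t$, the definition of $P_t$ gives

$$|Y_i-P_t(i/n)|\le(2n)^{-1}+\beta\qquad(i/n\in W_t).$$

Suppose $(i/n,y)$ is a vertex below the curve and within $d/n$ of it, with $i/n\in W_t$. Then $Y_i\ge y+(2n)^{-1}$, so $P_t(i/n)\ge y-\beta$ and $Q(i/n)\ge-d/n-2\beta$. Similarly, a vertex above the curve and within $d/n$ gives $Q(i/n)\le d/n+2\beta$.

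Let $\mu=\max_{W_t}|Q|$, which we may suppose positive. Markov's inequality for polynomials gives $|Q'|\le2r^2\mu/h$ on $W_t$. Hence there is an interval $V\subseteq W_t$, of length $2w$, on which $Q$ has constant sign and $|Q|\ge\mu/2$. It follows that

$$\mu/2\le2\beta+n^{-1}d_n(x,w)\quad\text{whenever }[x,x+w]\subseteq V.$$

These $x$ form an interval of length $w$. Averaging over it proves (2.1), since $T(t)=g(t)$. Each $x$ contributes to (2.1) for a set of $t$ of measure at most $2h$, which gives (2.2). □

**PROOF OF THEOREM 2.2.** Put $H=nw$. Since $d_n\le1$, we may assume $H\ge8$. Rescale so that the vertices are the integer points and the curve is $F(z)=ng(z/n)$. Then $b/n\le F''\le B/n$. Let $J=[nx,nx+H]$ have midpoint $z_c$, and put

$$d=d_n(x,w),\qquad u=F'(z_c),\qquad \kappa=\frac{bH}{8n},\qquad X=\min(H/8,\,n^{1/3}).$$

**LEMMA 3.1.** *Let $p/q$ be in lowest terms, with $1\le q\le X$, and put $\zeta=|u-p/q|$.*

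(i) *If $q\zeta\le16/H$, then $d\ll1/q$.*

(ii) *If $q\zeta>16/H$ and $\zeta\le\kappa$, then $d\ll(q/n)^{1/2}$.*

(iii) *If $q\zeta>16/H$ and $\zeta>\kappa$, then $d\ll q\zeta$.*

PROOF. Take $q$ consecutive integers $i$ within $q/2$ of $z_c$. Modulo 1, the numbers $F(z_c)+(p/q)(i-z_c)$ fill a coset of $q^{-1}\mathbb Z$. They differ from $F(i)$ by at most $\lambda=q\zeta+Bq^2/n$. One of them exceeds an integer by an amount in $(\lambda,\lambda+1/q]$, and one falls short of an integer by such an amount. Thus $d\le1/q+2\lambda$. This proves (i), because $q\le H/8$ and $q^3\le n$.

For the other parts, put $\Phi(z)=qF(z)-pz$. Suppose that $\Phi(z_1)$ is an integer $k$, and that $\Phi$ is strictly monotone on $[z_1-q,z_1+q]\subseteq J$. The integer points on the line $qy-pz=k$ have abscissae spaced $q$ apart. One abscissa lies in $[z_1-q,z_1)$ and another in $(z_1,z_1+q]$. At these points $F(z)-y=\{\Phi(z)-k\}/q$, so they lie strictly on opposite sides of the curve. Therefore

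$$d\le q\max_{|z-z_1|\le q}|F'(z)-p/q|. \tag{3.1}$$

In case (ii), $F'(z_0)=p/q$ for some $z_0$ within $H/8$ of $z_c$. Put $\ell=\{2n/(bq)\}^{1/2}$. The inequality $q\kappa>16/H$ gives $\ell<H/8$. For $z\ge z_0$ we have $\Phi'(z)\ge qb(z-z_0)/n$, so $\Phi$ increases by at least 1 on $[z_0+q,z_0+q+\ell]$. This interval thus contains a suitable $z_1$, and (3.1) gives

$$d\le qB(2q+\ell)/n\ll q^2/n+(q/n)^{1/2}\ll(q/n)^{1/2}.$$

In case (iii), take the half of $J$ on which $F'$ moves away from $p/q$. There $\zeta\le|F'-p/q|\le\zeta+BH/n\ll\zeta$. On the central part of this half, of length $H/4$, the function $\Phi$ changes by at least $q\zeta H/4>1$. Since $q\le H/8$, (3.1) again applies, and gives (iii). □

We now integrate over $x$. The slope $u=g'(x+w/2)$ has derivative at least $b$, and ranges over an interval of length at most $B$. So for any set $S$ of period 1,

$$\operatorname{meas}\{x:u\in S\}\ll\operatorname{meas}(S\cap[0,1]). \tag{3.2}$$

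Let $\mathscr E$ be the set of $x$ for which some fraction satisfies the hypotheses of (i). By (3.2), a given $q$ accounts for measure $O(1/H)$. Hence

$$\int_{\mathscr E}d\,dx\ll H^{-1}\sum_{q\le X}q^{-1}\ll H^{-1}\log H. \tag{3.3}$$

Let $q^*$ be the least denominator of a fraction within $\kappa$ of $u$. We claim that, outside $\mathscr E$,

$$d\ll(q^*/n)^{1/2}+H^{-1}. \tag{3.4}$$

If $q^*\le X$, this follows from (ii). If $q^*>X$, Dirichlet's theorem supplies a reduced $p/q$ with $q\le X$ and $q\zeta\le1/X$. Necessarily $\zeta>\kappa$, so (iii) gives $d\ll1/X$. Either $1/X=8/H$, or $1/X=(X/n)^{1/2}\le(q^*/n)^{1/2}$. This proves (3.4).

Finally, suppose $q^*>y\ge1$. Dirichlet's theorem gives $q\le y$ with $\|qu\|\le1/y$. Since $\|qu\|>q\kappa$, we have $q<(\kappa y)^{-1}$. By (3.2),

$$\operatorname{meas}\{x:q^*>y\}\ll\kappa^{-1}y^{-2}.$$

As $\kappa\ll1$, it follows that $\int(q^*)^{1/2}dx\ll\kappa^{-1/4}$. The first term of (3.4) therefore has integral $O\{(nH)^{-1/4}\}$. Together with (3.3), this proves (2.3). □

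**PROOF OF THEOREM 2.4.** We use the following theorem of Huxley (1994), in the form given by Huang (2015, (1.1)). Let $f$ be twice continuously differentiable on a compact interval $I$, with $0<c_1\le|f''|\le c_2$. For $Q\ge1$ and $0<\delta\le\frac12$, the number of integer triples with greatest common divisor 1 such that

$$1\le a_1\le Q,\qquad a_2/a_1\in I,\qquad|f(a_2/a_1)-a_3/a_1|<\delta/Q$$

is $O(\delta^{1-\varepsilon}Q^2+Q)$. The constant depends only on $c_1,c_2,\varepsilon$ and the length of $I$.

It follows that, for $M\ge1$ and $\Delta>0$,

$$\#\{a\in\mathbb Z^3:M\le a_1<2M,\ a_2/a_1\in I,\ |a_1f(a_2/a_1)-a_3|\le\Delta\}\ll M^\varepsilon(\Delta M^2+M). \tag{3.5}$$

Indeed, we may assume $\Delta\ge1/M$, and the case $\Delta>1/8$ is trivial. Otherwise, count the triples with greatest common divisor $j$ by taking $Q=2M/j$ and $\delta=4\Delta/j$, and sum over $j$.

For $0<\eta\le1$, put $R=\lceil\eta^{-1/2}\rceil$. The rationals with denominator at most $R$ divide the line into half-open *Farey intervals*. If the endpoints of one have denominators $q\le q'$, then its length is $1/(qq')$, and $q+q'>R$. So its length is at least $\eta/4$, and its endpoint $p/q$ satisfies

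$$q|s-p/q|\le2\eta^{1/2}\quad\text{for all }s\text{ in the interval}. \tag{3.6}$$

**LEMMA 3.2.** *Let $f\in C^2(\mathbb R)$ satisfy $0<c_1\le f''\le c_2$, and put $\phi(k,l)=kf(l/k)$. Let $I$ be a bounded interval, $K\ge1$ and $0<\eta,\rho\le1$. Let $\mathscr N$ count the pairs of integer vectors $v=(k,l)$, $v'=(k',l')$ such that $K\le k,k'\le2K$, the slopes $s=l/k$ and $s'=l'/k'$ lie in $I$ and in the same Farey interval, and*

$$|s-s'|\le\eta,\qquad\|\phi(v')-\phi(v)\|\le\rho.$$

*Then, with a constant depending only on $c_1,c_2,I,\varepsilon$,*

$$\mathscr N\ll K^\varepsilon\big(K^2+K^4\eta\rho+K^4\eta^{5/2}\big).$$

PROOF. There are $O(q)$ slopes in $I$ with reduced denominator $q$, and each belongs to at most $2K/q$ vectors. Thus pairs with $s=s'$ contribute $O(K^2\log2K)$.

The other pairs fall into $O(\log2K)$ classes

$$\tau/2<|s-s'|\le\tau,\qquad(2K)^{-2}\le\tau\le\eta.$$

Fix a class, and assume by symmetry that $k'\ge k$. Cover $I$ by $O(1/\tau)$ disjoint intervals $J$ of length $\tau$. Give each pair the *label* $(J,a_1,a_2,a_3)$, where $s\in J$, $(a_1,a_2)=v'-v$, and $a_3$ is an integer within $\rho$ of $\phi(v')-\phi(v)$. Note that

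$$a_2-a_1s=k'(s'-s). \tag{3.7}$$

We first show that the number of labels is

$$O\{K^\varepsilon(K^3\tau^2+K^2\rho+K)\}. \tag{3.8}$$

We use Taylor's formula in the form

$$\phi(k,l)=kf(s_0)+(l-ks_0)f'(s_0)+O\{k(l/k-s_0)^2\}, \tag{3.9}$$

whose main terms are linear in $(k,l)$.

Suppose $a_1\le K\tau$. Since $(a_1,a_2)\ne(0,0)$, (3.7) forces $K\tau\ge\frac12$. Given $J$, there are $O(K\tau)$ choices for each of $a_1$ and $a_2$. By (3.9) with a fixed $s_0\in J$, there are then $O(1+K\tau^2)$ choices for $a_3$. These labels number $O(K^2\tau+K^3\tau^3)=O(K^3\tau^2)$.

Suppose instead that $a_1>K\tau$ and $M\le a_1<2M$, where $M\le K$ is a power of 2. By (3.7), $|a_2/a_1-s|\le2K\tau/a_1\le2$. So $a_2/a_1$ lies in a fixed bounded interval, and each triple occurs with $O(K/M)$ intervals $J$. Apply (3.9), with $s_0=s$, to $v$, $v'$ and $v'-v$. The linear terms cancel, leaving

$$|a_1f(a_2/a_1)-a_3|\ll\rho+K^2\tau^2/M.$$

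By (3.5), these labels number $O\{K^\varepsilon(KM\rho+K^3\tau^2+K)\}$. Summing over $M$ proves (3.8).

Next we show that the number of pairs with a given label is

$$O\{K\eta^{1/2}+\min(K^2\tau,K\rho/\tau)\}. \tag{3.10}$$

The label and $v$ determine $v'$. The interval $J$ meets $O(1)$ Farey intervals. Fix one of them, take $p/q$ as in (3.6), and put $\xi=\tau+\operatorname{dist}(p/q,J)$. Then

$$\xi/3\le|s-p/q|+|s'-p/q|\le3\xi. \tag{3.11}$$

By (3.6) and (3.11), the integers $ql-pk$ and $ql'-pk'$ are $O(\Lambda)$, where $\Lambda=\min(Kq\xi,K\eta^{1/2})$. They are not both zero, since $s\ne s'$. So if any pair exists then $\Lambda\gg1$, and $v$ lies on one of $O(\Lambda)$ lines with direction $(q,p)$.

Write such a line as $v=v_0+z(q,p)$, with integer points corresponding to integer $z$, and put $v'=v+(a_1,a_2)$. The restrictions on $k,k',s,s'$ amount to a bounded number of linear and quadratic inequalities in $z$. They therefore hold on $O(1)$ intervals of real $z$. On these,

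$$\frac{ds}{dz}=\frac{p-qs}k,\qquad\frac d{dz}\{\phi(v')-\phi(v)\}=\int_s^{s'}(p-qy)f''(y)\,dy.$$

If $\xi\ge2\tau$, the first derivative has modulus $\gg q\xi/K$, so the condition $s\in J$ allows $O\{1+K\tau/(q\xi)\}$ integers $z$. If $\xi<2\tau$, the same bound follows from $K\le k\le2K$.

Since $s$ and $s'$ share a Farey interval, $p/q$ is not strictly between them. By (3.11), the derivative of $\phi(v')-\phi(v)$ therefore has modulus $\gg q\tau\xi$. The condition $|\phi(v')-\phi(v)-a_3|\le\rho$ thus allows $O\{1+\rho/(q\tau\xi)\}$ integers $z$. Multiplying the smaller of the two bounds by $\Lambda$ proves (3.10).

It remains to multiply (3.8) by (3.10). Since $K\eta^{1/2}\ge\frac12$,

$$(K^3\tau^2+K^2\rho+K)K\eta^{1/2}\ll K^4\eta^{5/2}+K^4\eta\rho+K^2.$$

Also, $(K^3\tau^2+K^2\rho)\min(K^2\tau,K\rho/\tau)\le2K^4\eta\rho$. The remaining product is $K\min(K^2\tau,K\rho/\tau)$. It is at most $K^2$ if $K\tau\le1$. Otherwise $K\le K^3\tau^2$, and the previous bound covers it. □

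We return to the theorem. Put $w=h/(8r^2)$ and, from now on, $H=Nw$. By (2.2) it suffices to prove

$$\frac1L\sum_{n=N}^{N+L-1}D_n(w)\ll Nw^\gamma+N^\varepsilon\big\{H^{-1}+(NL)^{-1/3}+N^{-1/3}w^{1/2}\big\}. \tag{3.12}$$

Since $D_n\le1$, we may assume that $H\ge4$ and that $w$ is below a small constant.

*Step 1: Smoothing.* Extend $g$ to $\mathbb R$ by keeping $g''$ constant beyond each end of $\mathscr I$. If $\gamma\ge3$, put $\tilde g=g$. The derivatives of orders $2,\dots,r$ are uniformly bounded on $\mathscr I$, by interpolation, so $\tilde g''$ has a uniformly bounded Lipschitz constant. If $2<\gamma<3$, let $\tilde g$ be the convolution of $g$ with $w^{-1}\omega(\cdot/w)$. Here $\omega$ is a fixed smooth, compactly supported function with integral 1 and vanishing first and second moments, so that $|\tilde g''-g''|\ll w^{\gamma-2}$. In both cases, for a constant $C$,

$$|\tilde g-g|\le Cw^\gamma,\qquad b/2\le\tilde g''\le2B,\qquad\operatorname{Lip}(\tilde g'')\ll1/w.$$

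Let $f(s)=\sup_y\{sy-\tilde g(y)\}$. Then $f\in C^2(\mathbb R)$ and $(2B)^{-1}\le f''\le2/b$. Define $\phi$ as in Lemma 3.2.

*Step 2: Fourier expansion.* Let $\delta_0=H^{-1}+12CNw^\gamma$ and $\delta_0\le\delta\le1$. Put $K_0=\lceil6/\delta\rceil$. Selberg's construction [Montgomery (1994), Chapter 1] gives a real trigonometric polynomial $S(z)=\sum_{|k|\le K_0}c_ke(kz)$ that lies below the indicator of $[\delta/3,2\delta/3]$ modulo 1, at $L^1$ distance $1/(K_0+1)$ from it. Hence $c_0\ge\delta/6$ and $|c_k|\le\delta$.

Fix a smooth $\chi\ge0$, supported in $[0,1]$ and at least 1 on $[\frac14,\frac34]$, and put $\chi_x(y)=\chi\{(y-x)/w\}$. Let $N\le n<N+L$, so that $n|\tilde g-g|\le\delta/6$. If $d_n(x,w)>\delta$, then for one choice of sign

$$\sum_i\chi_x(i/n)\,S\{\pm n\tilde g(i/n)\}\le0.$$

The term $k=0$ contributes at least $\delta H/24$, and the terms $k$ and $-k$ are conjugate. By Poisson summation,

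$$\Big|\,n\sum_{k=1}^{K_0}c_{\pm k}\sum_{l\in\mathbb Z}I_{kl}\Big|\ge\frac{\delta H}{48},\qquad I_{kl}=\int\chi_x(y)\,e[n\{k\tilde g(y)-ly\}]\,dy. \tag{3.13}$$

Fix the sign. Write the expression inside the modulus as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the terms with $|l/k-\tilde g'(x)|>4Bw$.

*Step 3: Nonstationary terms.* For a term of $\Sigma_1$, put $\lambda=|k\tilde g'(x)-l|$. On the support of $\chi_x$ we have $|k\tilde g'-l|\ge\lambda/2$ and $k\tilde g''\ll\lambda/w$. Also $k|\tilde g'''|\ll\lambda/w^2$ almost everywhere. The trivial bound and two integrations by parts give

$$I_{kl}\ll w\min\{1,(H\lambda)^{-2}\}.$$

For $x$ uniform on $\mathscr I$, the density of $k\tilde g'(x)$ modulo 1 is bounded uniformly in $k$. So the sum of this bound over $l$ has integral $O(w/H)$ in $x$. Therefore, for each $n$,

$$\int_0^{1-w}|\Sigma_1|\,dx\ll n\delta K_0w/H\ll1. \tag{3.14}$$

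*Step 4: Stationary terms.* For a term of $\Sigma_2$, define $y_0$ by $\tilde g'(y_0)=l/k$. Then $|y_0-x|\ll w$. Put

$$\Psi(y)=k\tilde g(y)-ly+\phi(k,l),\qquad G_{kl}(\nu)=\int\chi_x(y)\,e\{\nu\Psi(y)\}\,dy,$$

so that $\Psi(y_0)=\Psi'(y_0)=0$ and $I_{kl}=e\{-n\phi(k,l)\}G_{kl}(n)$. We claim that

$$|G_{kl}(\nu)|+\nu|G_{kl}'(\nu)|\ll(Nk)^{-1/2}\qquad(N\le\nu\le2N). \tag{3.15}$$

Since $\Psi''\gg k$, van der Corput's lemma [Stein (1993), Chapter VIII] gives $\int\psi\,e(\nu\Psi)\ll(\nu k)^{-1/2}$ whenever $\psi$ has compact support and total variation $O(1)$. This bounds $G_{kl}$. Integration by parts gives

$$\nu G_{kl}'(\nu)=-\int(\chi_x\Psi/\Psi')'\,e(\nu\Psi).$$

Write $\Psi=k(y-y_0)^2\alpha_1$ and $\Psi'=k(y-y_0)\alpha_2$. By Taylor's formula with integral remainder, $\alpha_1$ and $\alpha_2$ are bounded away from zero and infinity, and have Lipschitz constants $O(1/w)$. Moreover,

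$$\Psi/\Psi'=(y-y_0)\alpha_1/\alpha_2,\qquad(\Psi/\Psi')'=1-\tilde g''\alpha_1/\alpha_2^2.$$

So $(\chi_x\Psi/\Psi')'$ has Lipschitz constant $O(1/w)$ and is supported in an interval of length $w$. Its total variation is $O(1)$, which proves (3.15).

We also need a standard form of the large sieve. For finitely many real $\vartheta_v$, and coefficients with $|\beta_v|\le1$,

$$\frac1L\sum_{n=N}^{N+L-1}\Big|\sum_v\beta_ve(n\vartheta_v)\Big|^2\ll\#\{(v,v'):\|\vartheta_v-\vartheta_{v'}\|\le1/L\}. \tag{3.16}$$

To see this, take a nonnegative Schwartz function $\psi$, at least 1 on $[0,1]$, with Fourier transform supported in $[-1,1]$. Insert the weight $\psi\{(n-N)/L\}$, sum over all integers $n$, expand the square and apply Poisson summation.

Take $\eta=8Bw$ and $\rho=1/L$. Divide $\Sigma_2$ into pieces according to the dyadic range $K\le k<2K$ and the Farey interval containing $l/k$. For each $x$ there are $O(\log N)$ pieces, because the slopes lie in an interval of length $\eta$. In each piece write

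$$G_{kl}(n)=G_{kl}(N)+\int_N^{2N}\mathbf 1(\nu\le n)\,G_{kl}'(\nu)\,d\nu.$$

By Minkowski's inequality, (3.15) and (3.16), the mean square of the piece over $n$ is $O(\delta^2N/K)$ times the number of pairs $v,v'$ in it with $\|\phi(v)-\phi(v')\|\le\rho$.

Every such pair is counted by Lemma 3.2, for a fixed bounded interval $I$. A given pair occurs only for a set of $x$ of measure $O(w)$. The Cauchy–Schwarz inequality and summation over dyadic $K\le K_0$ now give

$$\frac1L\sum_n\int_0^{1-w}|\Sigma_2|^2dx\ll N^\varepsilon\delta^2H\big(K_0+K_0^3w/L+K_0^3w^{5/2}\big). \tag{3.17}$$

*Step 5: Conclusion.* By (3.13), $d_n(x,w)>\delta$ implies that $|\Sigma_1|$ or $|\Sigma_2|$ is at least $\delta H/96$ for one of the two signs. From (3.14) and (3.17),

$$\frac1L\sum_n\operatorname{meas}\{x:d_n(x,w)>\delta\}\ll N^\varepsilon\Big(\frac1{\delta H}+\frac1{\delta^3NL}+\frac{w^{3/2}}{\delta^3N}\Big)$$

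for $\delta_0\le\delta\le1$. The left-hand side is also at most 1 for every $\delta$. Integrating the smaller bound over $0<\delta\le1$ gives (3.12), and hence (2.6). The two special cases follow by substitution. □

**PROOF OF THEOREM 2.5.** We use Assouad's method. Let $M=\lceil N^{2/(\gamma+1)}\rceil$ and $h=1/M$. Fix a smooth nonzero $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$. Put

$$g(x)=\tfrac14(b+B)x^2+U+ch^\gamma\sum_{j=0}^{M-1}\omega_j\varphi(x/h-j),$$

where $U$ is uniform on $[0,1]$, each $\omega_j$ is uniform on $\{0,1\}$, and all are independent. For a sufficiently small constant $c\le1/16$, every such $g$ lies in $\mathscr G_\gamma$.

Let $N\le n\le2N$. Changing $\omega_j$ moves the curve by at most $ch^\gamma$, in at most $nh+1\le2nh$ columns. Given the $\omega$'s, each $ng(i/n)$ is uniform modulo 1. So the probability that any color changes is at most $2cn^2h^{\gamma+1}\le8c\le\frac12$.

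When no color changes, $\hat g_n$ is the same for both curves. By the triangle inequality, its expected error on $[jh,(j+1)h]$ is therefore at least $\frac14ch^{\gamma+1}\int\varphi$. Summing over $j$ gives $E\int|\hat g_n-g|\gg h^\gamma$. The distribution of $g$ does not depend on $n$, so averaging over $n$ completes the proof. □

**PROOF OF THEOREM 2.6.** Let $n$ be large, and put

$$h=(n^{-6}\log n)^{1/(4\gamma+1)},\qquad\beta=Bh^\gamma,\qquad m=\lceil(r+2)\theta^{-2}\log n\rceil.$$

Let $\mathscr S_t$ be the set of vertices $(x,y)$ with $x\in W_t$ and $|y|\le3B+1$. All polynomials below have degree at most $r$. Call $P$ *admissible* if both of the following hold for every polynomial $P^*$:

1. The set $\{P(x)+\beta<y<P^*(x)\}\cap\mathscr S_t$ has fewer than $m$ elements, or a strict majority reported black.
2. The set $\{P^*(x)<y<P(x)-\beta\}\cap\mathscr S_t$ has fewer than $m$ elements, or a strict majority reported white.

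Choose an admissible $P$ by a rule depending only on $\mathscr S_t$ and its reported colors. Let $\hat g_n(t)$ be $P(t)$ truncated to $[-B,B]$, or 0 if there is no admissible polynomial.

For the Taylor polynomial $T$ at $t$, the sets in condition 1 are truly black and those in condition 2 are truly white. There are $O(n^{2r+2})$ distinct such sets, since they are determined by the position of $P^*$ relative to $O(n^2)$ hyperplanes in $\mathbb R^{r+1}$. By Hoeffding's inequality, each violates its condition with probability at most $\exp(-2\theta^2m)$. Hence $T$ is admissible with probability $1-O(n^{-2})$.

Suppose $T$ is admissible. Then each of the sets $\{P+\beta<y<T-\beta\}$ and $\{T+\beta<y<P-\beta\}$ contains fewer than $m$ vertices of $\mathscr S_t$, for otherwise it would have a strict majority of both colors. Call the columns of these vertices exceptional.

In a nonexceptional column, a vertex strictly below $g-2\beta$ and within $d/n$ of it gives $P-T\ge-4\beta-d/n$. A vertex strictly above $g+2\beta$ and within $d/n$ of it gives $P-T\le4\beta+d/n$. For $d\le1$ such vertices belong to $\mathscr S_t$.

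Let $d_n^\pm$ and $D_n^\pm$ refer to the curves $g\pm2\beta$. Define $w$, $\mu$ and $V$ as in the proof of Theorem 2.1, with $Q=P-T$, and put $w'=w/(2m)$. The $x$ for which $[x,x+w']$ lies in $V$ and contains no exceptional column form a set of measure at least $2w-2mw'=w$. For each of them,

$$\mu/2\le4\beta+n^{-1}\{d_n^+(x,w')+d_n^-(x,w')\}.$$

Average over these $x$, and then enlarge the range of integration to all $x$ with $[x,x+w']\subseteq W_t$. This gives a nonrandom bound for $|\hat g_n(t)-g(t)|$. If $T$ is not admissible, the error is at most $2B$. Integrating over $t$, we obtain

$$E\int_{\mathscr I}|\hat g_n-g|\ll h^\gamma+n^{-1}\{D_n^+(w')+D_n^-(w')\}+n^{-2}.$$

By Theorem 2.2 the right-hand side is

$$O\{h^\gamma+n^{-3/2}(h/\log n)^{-1/4}+n^{-2}h^{-1}(\log n)^2\},$$

which is $O(h^\gamma)$ for our choice of $h$, since $\gamma>2$. □
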